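# Semidiscrete optimal transport without exploration: unknown smooth costs and connected cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semidiscrete optimal transport when the costs are unknown and only the cost of the chosen alternative is observed, with noise. We determine when exploration is unnecessary, without a parametric model. Suppose that the source density is known and bounded above and below on a bounded Lipschitz domain in $\mathbb R^d$, and that the costs are Hölder of order $s>1$ with pairwise separated gradients. Call a policy myopic if it always optimizes some smooth cost model that fits the data. We prove that all myopic policies have sublinear regret, for all target marginals, starting plans and valid smoothness bounds, if and only if all Laguerre cells of the costs are connected. In that case, if the optimal cells are also nondegenerate, every myopic policy has regret $O(N^{d/(2s+d)})$ over $N$ stages, up to logarithms. One such policy, with high probability, never increases the expected cost. A matching lower bound holds for $d\ge2$, a uniform source and Gaussian noise. If some cell is disconnected, there are targets and a suboptimal plan that no policy can leave without risking harm.

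## 1 Introduction

Let $X$ be a random vector with known density $f$ on $\mathcal X\subseteq\mathbb R^d$, and let $p_1,\dots,p_K$ be positive targets that sum to one. Semidiscrete optimal transport asks for the cheapest way to assign $X$ to one of $K$ alternatives so that alternative $k$ receives the share $p_k$. If $\pi_k(x)$ is the probability of assigning $x$ to $k$, at cost $c_k(x)$, the problem is

$$
\min_\pi\ \sum_{k=1}^K\int_{\mathcal X}c_k\pi_k f\,dx
\quad\text{subject to}\quad
\int_{\mathcal X}\pi_kf\,dx=p_k,\qquad \sum_k\pi_k=1,\qquad \pi_k\ge0. \tag{1}
$$

A feasible $\pi$ is called a *plan*. An optimal plan charges prices $g_k$ and sends $x$ to a minimizer of $c_k(x)-g_k$. The regions produced by a price vector are its *Laguerre cells*.

Zhu and Ryzhov (2023) introduced the version of (1) in which the costs are unknown. Each assignment reveals a noisy value of its own cost and nothing else. For generalized linear costs, they obtain $O(\sqrt N)$ expected incorrect selections in $N$ stages. Their policy is semi-myopic: it usually trusts its estimates, but at scheduled times it samples a prescribed alternative. Croissant (2026) treats nonparametric transport costs using optimism. Fahli and Galichon (2026) list the tradeoff between allocation and experimentation among the open directions of the subject.

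Exploration can be hard to justify in applications of (1). Suppose that a region is divided into service districts of prescribed workloads, and that service times are unknown. To explore is to send a customer to a facility that is believed to be a poor choice. A planner would rather use the current districts, learn from the outcomes, and redraw the map when the data support doing so. Parametric models can make such behavior sound, because they extrapolate over the whole domain (Kannan et al., 2018; Bastani et al., 2021). A nonparametric model says almost nothing about a facility far from its own district. Indeed, Slivkins et al. (2025) find that the greedy algorithm fails on almost all discretized Lipschitz contextual bandits.

We show that the target constraints in (1) can change this conclusion, and we identify the geometric property that decides whether they do.

### 1.1 Self-confirming plans and connected cells

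A myopic learner can get stuck at a plan that is optimal for a wrong model, if that model is correct on every assignment the plan makes. We call such a plan *self-confirming*, after Fudenberg and Levine (1993). The obstruction is familiar in adaptive control (Borkar and Varaiya, 1979). Slivkins et al. (2025) call the wrong model a decoy. They prove, for finite model classes, that the greedy algorithm succeeds exactly when there is no decoy, and that many other algorithms then succeed too. The question for (1) is which costs admit decoys, in a class as large as all smooth functions.

The targets keep every alternative in use. Along the boundary between two districts, the data therefore identify both costs and both gradients, as in a regression discontinuity design. This information is only local. We prove that, for costs with separated gradients, it always certifies global optimality exactly when every Laguerre cell is connected, at every price vector.

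Local-to-global principles are known in optimal transport under the Ma–Trudinger–Wang curvature condition (Loeper, 2009; Trudinger and Wang, 2009), which Loeper related to connectedness of contact sets. They are also known in mechanism design, under convexity and related conditions on the type space (Carroll, 2012; Archer and Kleinberg, 2014; Kushnir and Lokutsievskiy, 2021). Our criterion is necessary and sufficient for each fixed finite family of costs, and it involves neither curvature nor convexity.

### 1.2 Main contribution: myopic learning at the minimax rate

We allow the learner to act on *any* model in a Hölder ball of order $s>1$ that passes a family of residual tests. Under the standing conditions of Section 2, we prove the following.

- **Characterization (Theorem 3.1).** All such policies have sublinear regret, for all targets, starting plans and Hölder balls of order $s$ containing the true costs, if and only if the cells are connected. The same condition decides whether any policy can always learn without risking a higher cost than that of the starting plan.
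- **Rate (Theorem 3.2).** If the cells are connected and the optimal cells are nondegenerate, every such policy has regret $O(N^{d/(2s+d)})$ and makes $O(N^{(s+d)/(2s+d)})$ incorrect selections, up to logarithms.
- **Optimality (Theorem 3.3).** For $d\ge2$, uniform $X$ and Gaussian noise, no policy improves either exponent in the worst case, however it explores.

The freedom to choose the model is useful. One choice makes the expected cost nonincreasing over time, with high probability. Another attains the rate without knowing $s$.

Our regret exponent is the one that Hu et al. (2022) obtain for unconstrained smooth contextual bandits with margin exponent one, using an algorithm that explores. The nonparametric bounds of Croissant (2026), and those of Han et al. (2023) for knapsack constraints, hold in different and broader settings but do not go below $\sqrt N$. Ours does once $s>d/2$. As $s\to\infty$, our exponent for incorrect selections tends to the parametric value $1/2$ of Zhu and Ryzhov. Their assumptions and ours are not nested: they do not need connected cells, and their algorithm does not use $f$.

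### 1.3 Organization of the paper

Section 2 sets up the problem, and Section 3 states the algorithm and results. Section 4 characterizes self-confirming plans. Section 5 analyzes the learning process. Section 6 gives examples, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Semidiscrete optimal transport: preliminaries

Throughout, $K\ge2$, the set $\mathcal X\subseteq(0,1)^d$ is open and connected with Lipschitz boundary, and $0<f_{\min}\le f\le f_{\max}$ on $\mathcal X$. Let $\mu$ be the law of $X$. The set $\Pi$ of plans, taken modulo null sets, is convex and weak-* compact in $L^\infty(\mu)^K$.

For $b=(b_1,\dots,b_K)$, write $\langle b,\pi\rangle=\sum_k\int b_k\pi_k\,d\mu$, and call a minimizer of $\langle b,\cdot\rangle$ over $\Pi$ *$b$-optimal*. We also regard $\pi$ as the joint law of $X$ and the assigned alternative $Y$. Thus $\pi(b>t)$ is the probability that $b_Y(X)>t$.

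We use Kantorovich duality in the following form (Villani, 2003). For $b$ continuous on $[0,1]^d$, a plan $\pi$ is $b$-optimal if and only if there are prices $g\in\mathbb R^K$ such that

$$
b_k(x)-g_k=\min_j\,\big(b_j(x)-g_j\big)\qquad\text{for $\pi$-a.e. }(x,k). \tag{2}
$$

Prices that satisfy (2) for one plan do so for every $b$-optimal plan.

For $s>1$, let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H(s,L)$ consists of all $b:[0,1]^d\to\mathbb R^K$ whose components have partial derivatives of orders $0,\dots,\ell$ bounded by $L$, with those of order $\ell$ being $(s-\ell)$-Hölder with constant $L$. It is convex, and it is compact in $C^1$.

**Assumption 2.1.** The true cost $c$ lies in $\mathcal H(s,L)$ with $s>1$. For some $\kappa\in(0,1]$, we have $\|\nabla c_j-\nabla c_k\|\ge\kappa$ on $\mathcal X$ for all $j\ne k$.

The gradient condition is the usual *twist* condition of optimal transport. For linear costs, it says that the slopes are distinct.

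Let $\pi^*$ be an optimal plan, with prices $g^*$. Define the reduced costs, the regret of a plan, and its probability of incorrect selection by

$$
\Delta_k=c_k-g_k^*-\min_j(c_j-g_j^*),\qquad
r(\pi)=\langle c,\pi-\pi^*\rangle=\langle\Delta,\pi\rangle,\qquad
m(\pi)=\pi(\Delta>0).
$$

At stage $n$, the learner uses a plan $\pi^n\in\Pi$, chosen from past observations and possibly at random. The first plan $\pi^1$ is given, and we call it the *incumbent*. Then $X^n\sim\mu$ arrives independently, an alternative $Y^n$ is drawn from $\pi^n(X^n)$, and the learner sees

$$
W^n=c_{Y^n}(X^n)+\varepsilon^n.
$$

The noises are i.i.d., independent of the arrivals and the learner's randomization, and satisfy $\mathbb Ee^{t\varepsilon^n}\le e^{\sigma^2t^2/2}$ for all $t$. Their law does not depend on $c$. Performance is measured by

$$
R_N=\sum_{n\le N}r(\pi^n),\qquad M_N=\sum_{n\le N}m(\pi^n).
$$

Every plan meets the targets, so regret is nonnegative.

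The letter $C$ denotes constants that may change from line to line. These, and all other constants in Section 5, depend only on $\mathcal X,f,p,K,s,L,\sigma,\kappa$ and any indicated parameter.

**Lemma 2.1.** *Let Assumption 2.1 hold.*

*i) For $j\ne k$, $a\in\mathbb R$ and $t>0$, we have $\mu(|c_j-c_k-a|\le t)\le Ct$. In particular, $\pi^*$ is unique and assigns almost every $x$ to a single alternative $k^*(x)$.*

*ii) If $u$ is continuous on $\mathcal X$ and $u(x)=c_k(x)-g_k$ for $\pi^*$-a.e. $(x,k)$, then $g-g^*$ has equal components and $u=\min_k(c_k-g_k)$.*

*iii) Every plan satisfies $m(\pi)\le C\sqrt{r(\pi)}$.*

## 3 Algorithm and main results

### 3.1 Myopic policies

We judge the fit of a model by its local residual sums, following Nemirovski (1985) and Davies and Kovac (2001). Let $\mathcal Q_n$ be the set of closed dyadic subcubes of $[0,1]^d$ with side at least $1/n$. Let $T^n(Q,k)$ count the stages $i\le n$ with $X^i\in Q$ and $Y^i=k$. With $0/0=0$, put

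$$
\Gamma_n(b)=\max_{Q\in\mathcal Q_n,\ k}\ \frac{1}{\sqrt{T^n(Q,k)}}\,\Big|\sum_{i\le n}\big(W^i-b_k(X^i)\big)1_{\{X^i\in Q,\,Y^i=k\}}\Big|.
$$

Fix $\alpha\in(0,\frac12)$ and let $\lambda_n=\log(10Kn^{d+3}/\alpha)$. A model $b$ is *unrejected* after stage $n$ if $\Gamma_n(b)\le\sigma\sqrt{2\lambda_n}$. The set $\mathcal C^n$ of unrejected models in $\mathcal H(s,L)$ is convex and compact.

> **Algorithm 1: myopic learning.**
>
> **Step 0:** Start from the incumbent $\pi^1$ and set $n=1$.
>
> **Step 1:** Use $\pi^n$ to assign $X^n$, and record $W^n$.
>
> **Step 2:** Choose any $\hat c^{n+1}\in\mathcal C^n$ and any $\hat c^{n+1}$-optimal plan $\pi^{n+1}$. If $\mathcal C^n$ is empty, choose any plan.
>
> **Step 3:** Increase $n$ by one and go to Step 1.

We call every policy of this form *myopic*. All selections are taken to be measurable. The model may be chosen optimistically, pessimistically or by an adversary. Three rules are of particular interest.

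**Rule A (best fit).** Let $\hat c^{n+1}$ minimize $\Gamma_n$ over $\mathcal H(s,L)$. This plug-in rule uses neither $\sigma$ nor $\alpha$, and it is myopic for every $\alpha$.

**Rule B (guaranteed improvement).** Choose the plan whose worst-case improvement over $\pi^n$ is largest. By the minimax theorem (Sion, 1958), there is a pair $(\hat c^{n+1},\pi^{n+1})\in\mathcal C^n\times\Pi$ such that

$$
\langle b,\pi^{n+1}-\pi^n\rangle\le\langle\hat c^{n+1},\pi^{n+1}-\pi^n\rangle\le\langle\hat c^{n+1},\pi-\pi^n\rangle
\qquad\text{for all }b\in\mathcal C^n,\ \pi\in\Pi. \tag{3}
$$

The second inequality says that this rule is myopic. Taking $\pi=\pi^n$ shows that the update does not increase the cost under any model in $\mathcal C^n$. The criterion comes from safe policy improvement (Petrik et al., 2016; see also Zhang et al., 2022).

**Rule C (smoothest fit).** Given $1<s_0<s_1$, find the largest $s'\in[s_0,s_1]$ for which $\mathcal H(s',L)$ contains an unrejected model, and use such a model. The maximum is attained, by the Arzelà–Ascoli theorem.

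Rules B and C keep the current plan if no model qualifies.

### 3.2 When exploration is unnecessary

We say that $c$ has **connected cells** if, for every $g\in\mathbb R^K$ and every $k$, the set

$$
O_k(g)=\{x\in\mathcal X:\ c_k(x)-g_k<c_j(x)-g_j\text{ for all }j\ne k\}
$$

is connected or empty. The property passes to subfamilies of the alternatives, because a very negative $g_j$ removes alternative $j$.

A plan $\pi$ is **self-confirming** if it is $b$-optimal for some continuously differentiable $b$ with $b_k(x)=c_k(x)$ for $\pi$-a.e. $(x,k)$.

A policy is **harmless** if, whichever $b\in\mathcal H(s,L)$ is the true cost, with probability at least $1-\alpha$ it satisfies $\langle b,\pi^n\rangle\le\langle b,\pi^1\rangle$ for all $n$. Such a policy need not be myopic.

Finally, a *configuration* is a choice of positive targets $p$, an incumbent, a level $\alpha\in(0,\frac12)$, and a radius $L$ with $c\in\mathcal H(s,L)$.

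**Theorem 3.1.** *Let Assumption 2.1 hold. The following are equivalent.*

*i) The cost $c$ has connected cells.*

*ii) For all positive targets $p$, every self-confirming plan is optimal.*

*iii) In every configuration, every myopic policy has $R_N=o(N)$ with probability at least $1-\alpha$.*

*iv) In every configuration, some harmless policy has $R_N=o(N)$ with probability at least $1-\alpha$.*

*If these conditions fail, there are $p$, $L$ and a suboptimal incumbent such that every harmless policy keeps the incumbent forever with probability at least $1-\alpha$.*

Only the true cost is required to have connected cells. The fitted models need not have them, and need not satisfy the twist condition.

### 3.3 Convergence rates

For a rate, we must exclude cusps and similar degeneracies of the optimal cells. Related regularity conditions appear in Audibert and Tsybakov (2007) and Hu et al. (2022). We may use the same $\kappa$ as before, since both assumptions weaken as $\kappa$ decreases.

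**Assumption 3.1.** Whenever $x\in\mathcal X$, $\rho\in(0,1]$ and $\Delta_k(x)\le\kappa\rho$, the set $\mathcal X\cap B(x,\rho)$ contains a ball of radius $\kappa\rho$ on which $\Delta_j\ge\kappa\rho$ for all $j\ne k$.

Following Kitagawa et al. (2019), we say that *Loeper's condition* holds if each $k$ has a chart of the following kind. There is a $C^1$ diffeomorphism $\Phi_k$, defined near a compact convex set $D_k$ and mapping its interior onto $\mathcal X$, such that $(c_j-c_k)\circ\Phi_k$ is quasiconcave on $D_k$ for every $j$. This is the discrete form of the Ma–Trudinger–Wang condition. Linear costs and squared distances on a convex domain satisfy it.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

*i) Under Loeper's condition, the cells are connected, and for every $p$ Assumption 3.1 holds with some $\kappa>0$.*

*ii) If $\overline{\mathcal X}\subset(0,1)^d$, and $c$ and $\partial\mathcal X$ are of class $C^d$, then for Lebesgue-almost every $p$ Assumption 3.1 holds with some $\kappa>0$.*

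**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $c$ have connected cells. For every incumbent and every myopic policy, with probability at least $1-\alpha$, simultaneously for all $N$,*

$$
R_N\le CN\Big(\frac{\lambda_N}{N}\Big)^{\frac{2s}{2s+d}},\qquad
M_N\le CN\Big(\frac{\lambda_N}{N}\Big)^{\frac{s}{2s+d}}. \tag{4}
$$

*The constant depends only on $\mathcal X,f,p,K,s,L,\sigma,\kappa$.*

The constant is uniform over the class of costs. It is not explicit, because one step of the proof uses compactness.

**Theorem 3.3.** *Let $d\ge2$, $\mathcal X=(0,1)^d$ and $f\equiv1$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. For any $K$, $p$, $s>1$ and $L>0$, there are $\kappa,a>0$ with the following property. For every policy and all large $N$, some cost with connected cells that satisfies Assumptions 2.1 and 3.1 has*

$$
\mathbb ER_N\ge aN^{\frac{d}{2s+d}},\qquad \mathbb EM_N\ge aN^{\frac{s+d}{2s+d}}.
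$$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2:*

*i) Under Rule A, $\mathbb ER_N$ and $\mathbb EM_N$ satisfy (4) for all $N\ge3$, with $\log N$ in place of $\lambda_N$.*

*ii) Under Rule B, with probability at least $1-\alpha$, the sequence $r(\pi^n)$ is nonincreasing and $r(\pi^n)\le C(\lambda_n/n)^{2s/(2s+d)}$ for all $n$.*

*iii) If $s\in[s_0,s_1]$, Rule C satisfies (4) with probability at least $1-\alpha$.*

## 4 Self-confirming plans: technical analysis

This section is deterministic. Assumption 2.1 is in force throughout.

### 4.1 Connected cells

Fix $g$ and put $z_k=c_k-g_k$. Let $\mathcal X^\circ$ be the set of points of $\mathcal X$ where $z_1,\dots,z_K$ are pairwise distinct. It is open, and by Lemma 2.1 it has full measure, so it is dense.

Let $\mathcal U$ be the class of functions $u$ on $\mathcal X$ with two properties:

- $u$ is the minimum of finitely many $C^1$ functions;
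- $u(x)\in\{z_1(x),\dots,z_K(x)\}$ for every $x$.

For $u\in\mathcal U$, the sets $V_k(u)=\{x\in\mathcal X^\circ:u(x)=z_k(x)\}$ partition $\mathcal X^\circ$, and they are open by continuity. Let $S(u)=\{k:V_k(u)\ne\emptyset\}$ be the set of alternatives that $u$ uses.

**Lemma 4.1.** *If $c$ has connected cells, then $u=\min_{k\in S(u)}z_k$ for every $u\in\mathcal U$.*

**Proof:** Let $I(u)$ be the set of $k\in S(u)$ such that $u>z_k$ somewhere. If $I(u)$ is empty, then $u\le\min_{k\in S(u)}z_k$, with equality on the dense set $\mathcal X^\circ$, and the claim follows.

Suppose that $I(u)$ is nonempty for some $u\in\mathcal U$, and take such a $u$ with $|I(u)|$ minimal. Choose $j\in I(u)$ and let $v=\min\{u,z_j\}\in\mathcal U$. Then $V_j(v)\supseteq V_j(u)$, and $V_k(v)\subseteq V_k(u)$ for $k\ne j$. Hence

$$
j\in S(v)\subseteq S(u),\qquad I(v)\subseteq I(u)\setminus\{j\}.
$$

By minimality, $I(v)$ is empty, so $v=\min_{k\in S(v)}z_k$.

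Consider the cell of $j$ in the subfamily $S(v)$,

$$
O=\{x\in\mathcal X:z_j(x)<z_k(x)\text{ for all }k\in S(v)\setminus\{j\}\}.
$$

It is open and connected, and $u\ge v=z_j$ on it. It contains $V_j(v)$, which in turn contains the two nonempty sets $V_j(u)$ and $\mathcal X^\circ\cap\{u>z_j\}$. Thus $O\cap\{u=z_j\}$ is a nonempty, proper, relatively closed subset of $O$, and it cannot be open.

Some $x\in O$ with $u(x)=z_j(x)$ is therefore a limit of points $x_i$ with $u(x_i)>z_j(x_i)$. By density, we may take $x_i\in\mathcal X^\circ$. After passing to a subsequence, all $x_i$ lie in one set $V_k(u)$ with $k\ne j$. We may also assume that $u(x_i)=\psi(x_i)$ for a single one of the $C^1$ functions $\psi\ge u$ whose minimum is $u$.

On the open set $V_k(u)$ we have $\psi\ge z_k$, with equality at each $x_i$. So $\nabla\psi(x_i)=\nabla z_k(x_i)$, and in the limit $\nabla\psi(x)=\nabla z_k(x)$. On $O$ we have $\psi\ge z_j$, with equality at $x$ by continuity. So $\nabla\psi(x)=\nabla z_j(x)$. This contradicts the twist condition. ∎

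**Proposition 4.1.** *If $c$ has connected cells, every self-confirming plan is optimal.*

**Proof:** Let $b$ confirm $\pi$, take prices $g$ satisfying (2), and set $u=\min_k(b_k-g_k)$. Then $u(x)=z_k(x)$ for $\pi$-a.e. $(x,k)$. Thus $u\in\{z_1,\dots,z_K\}$ almost everywhere, and by continuity everywhere. So $u\in\mathcal U$.

Since $p_k>0$, each set $\{u=z_k\}$ has positive measure, and $S(u)$ contains every alternative. Lemma 4.1 gives $u=\min_kz_k$. Hence (2) holds with $c$ in place of $b$. ∎

### 4.2 Disconnected cells

We first separate the pieces of a disconnected cell. Given $g$ and $j$, write $w=\min_{k\ne j}(z_k-z_j)$, so that $O_j(g)=\mathcal X\cap\{w>0\}$.

**Lemma 4.2.** *Suppose that some cell of $c$ is disconnected. Then there are $g$ and $j$ such that $\overline{\mathcal X}\cap\{w\ge0\}$ is the union of disjoint compact sets $E_1,E_2$, each containing a point of $\mathcal X$ where $w>0$. Moreover, every continuous cost close enough to $c$ in the supremum norm has a disconnected cell.*

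**Proof:** Write a disconnected cell $O_j(g)$ as the union of disjoint nonempty open sets $U_1,U_2$. Choose $t>0$ smaller than both $\sup_{U_1}w$ and $\sup_{U_2}w$. The compact sets $E_i=\overline{U_i}\cap\{w\ge t\}$ have union $\overline{\mathcal X}\cap\{w\ge t\}$.

Suppose that $x\in E_1\cap E_2$. Because $\mathcal X$ is a Lipschitz domain, $x$ has arbitrarily small neighborhoods whose intersection with $\mathcal X$ is connected. A small enough intersection lies in $O_j(g)$ and meets both $U_1$ and $U_2$, which is impossible. Replacing $g_j$ by $g_j-t$ proves the first claim.

Keep these new prices. Take $\eta>0$ such that $w>2\eta$ at the two chosen points. For a cost within $\eta/2$ of $c$, the corresponding function $w'$ satisfies $|w'-w|\le\eta$. Its cell $\mathcal X\cap\{w'>\eta\}$ lies in $E_1\cup E_2$ and meets both sets. ∎

We now build a decoy that hides one piece of the cell.

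**Proposition 4.2.** *Suppose that some cell of $c$ is disconnected. Then there are positive targets $p$, a model $b$ with $b-c\in C^\infty$, and a plan $\pi$ such that $\pi$ is the unique $b$-optimal plan, $b=c$ holds $\pi$-almost everywhere, and $\pi$ is not $c$-optimal.*

**Proof:** Take $g,j,E_1,E_2$ from Lemma 4.2. Choose a smooth $\varphi\ge0$ that vanishes on $E_1$ and exceeds $\max_{\overline{\mathcal X}}w$ on $E_2$. Set $b_j=c_j+\varphi$, and $b_k=c_k$ for $k\ne j$.

Consider prices $g'$ with $g_j'=g_j$ and $g_k'\ge g_k$ for $k\ne j$, and let $u=\min_k(b_k-g_k')$. If $j$ attains this minimum at $x\in\overline{\mathcal X}$, then $\varphi(x)\le w(x)$. This forces $x\in E_1$, so $\varphi(x)=0$. Consequently,

$$
b_k(x)=c_k(x)\quad\text{whenever $k$ attains the minimum at $x$}. \tag{5}
$$

By Lemma 2.1, the minimizer is then unique almost everywhere.

Start with $g'=g$. The cell of $j$ under $b$ contains a neighborhood of the chosen point of $E_1$. The set $U=\mathcal X\cap\{c_j-g_j'<u\}$ contains a neighborhood of the chosen point of $E_2$. So both have positive measure.

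Some other alternative $k$ may have an empty cell under $b$. In that case, raise $g_k'$ until $\min_{\overline{\mathcal X}}(c_k-g_k'-u)=0$, which leaves $u$ unchanged. Raising it by a further $t>0$ gives $k$ the nonempty open cell $\mathcal X\cap\{c_k-g_k'-u<t\}$, and changes $u$ only there. As $t\downarrow0$, this cell decreases to a set on which $k$ ties with another minimizer, which is null. For small $t$, therefore, $U$ and all previously nonempty cells keep positive measure.

After at most $K-1$ such steps, every cell has positive measure. Let $p$ list these measures, and let $\pi$ assign each cell to its alternative. By (2), $\pi$ is the unique $b$-optimal plan. By (5), $b=c$ holds $\pi$-almost everywhere. If $\pi$ were $c$-optimal, Lemma 2.1(ii) would give $u\le c_j-g_j'$ on $\mathcal X$, contradicting $U\ne\emptyset$. ∎

## 5 Myopic learning: technical analysis

Sections 5.1–5.2 show that, with connected cells, only $O(\log N)$ stages are far from optimal. Sections 5.3–5.4 turn this into a rate by repeatedly halving a length scale.

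### 5.1 Properties of the tests

Let $A^n(Q,k)=\sum_{i\le n}\pi^i(Q\times\{k\})$. Let $\mathcal G$ be the event that, for all $n$, we have $c\in\mathcal C^n$ and

$$
T^n(Q,k)\ge\tfrac12A^n(Q,k)-\lambda_n\qquad\text{for all }Q\in\mathcal Q_n\text{ and all }k.
$$

**Lemma 5.1.** *For any policy and any true cost in $\mathcal H(s,L)$, we have $P(\mathcal G)\ge1-\alpha$. On $\mathcal G$, if $b\in\mathcal C^n$, $Q\in\mathcal Q_n$ and $A^n(Q,k)\ge4\lambda_n$, then*

$$
\min_Q|b_k-c_k|\le6\sigma\sqrt{\lambda_n/A^n(Q,k)}.
$$

**Proof:** Fix $n,Q,k$, abbreviate $T^n(Q,k)$ and $A^n(Q,k)$ to $T$ and $A$, and let $Z$ be the sum of the corresponding noises. Successive conditioning gives

$$
\mathbb E\,e^{tZ-t^2\sigma^2T/2}\le1,\qquad \mathbb E\,e^{(1-1/e)A-T}\le1.
$$

For each $1\le i\le n$, the first bound yields $P(T=i,\ |Z|>\sigma\sqrt{2\lambda_ni})\le2e^{-\lambda_n}$. The second yields $P(T<A/2-\lambda_n)\le e^{-\lambda_n}$. Since $|\mathcal Q_n|\le2n^d$, the total failure probability is at most $\sum_n6Kn^{d+1}e^{-\lambda_n}\le\alpha$.

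For the second claim, note that $T\ge A/4$. Both $b$ and $c$ pass the test. So the average of $b_k-c_k$ over the $T$ sampled points has absolute value at most $2\sigma\sqrt{2\lambda_n/T}\le6\sigma\sqrt{\lambda_n/A}$. By the intermediate value theorem, this average is a value of $b_k-c_k$ on $Q$. ∎

In Lemmas 5.2–5.4 we consider a myopic policy and work on $\mathcal G$. We fix $N$, and write $\lambda=\lambda_N\ge1$ and $e^n=\hat c^n-c$.

**Lemma 5.2.** *For every $\eta>0$, we have $\sum_{n=2}^N\pi^n(|e^n|>\eta)\le C_\eta\lambda$.*

**Proof:** The functions $e_k^n$ have a common Lipschitz constant. Choose a dyadic side $h$ so that they oscillate by at most $\eta/2$ on each cube of that side. Let $A_0=\lambda\max\{4,144\sigma^2/\eta^2\}$.

If $n-1\ge1/h$ and $A^{n-1}(Q,k)\ge A_0$ for such a cube, Lemma 5.1 gives $|e_k^n|\le\eta$ on $Q$. After the first $1/h$ stages, each of the $Kh^{-d}$ pairs $(Q,k)$ therefore contributes at most $A_0+1$ to the sum. ∎

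**Lemma 5.3.** *Let Assumption 2.1 hold, and let $c$ have connected cells. For every $\epsilon>0$, at most $C_\epsilon\lambda$ of the stages $n\le N$ have $r(\pi^n)>\epsilon$.*

**Proof:** We claim that there is an $\eta>0$, uniform over such $c$, for which

$$
b\in\mathcal H(s,L),\quad \pi\text{ is $b$-optimal},\quad \pi(|b-c|>\eta)\le\eta
\qquad\Longrightarrow\qquad r(\pi)\le\epsilon. \tag{6}
$$

Otherwise there are counterexamples $(c^{(i)},b^{(i)},\pi^{(i)})$ with $\eta_i\to0$. Along a subsequence, $c^{(i)}\to\bar c$ and $b^{(i)}\to\bar b$ in $C^1$, and $\pi^{(i)}\to\bar\pi$ in the weak-* topology. The limit $\bar c$ satisfies Assumption 2.1. It has connected cells, by the last claim of Lemma 4.2.

The pairing $\langle\cdot,\cdot\rangle$ is continuous along these sequences. So $\bar\pi$ is $\bar b$-optimal, and

$$
\langle|\bar b-\bar c|,\bar\pi\rangle\le\lim_i\,(1+2L)\eta_i=0.
$$

Thus $\bar\pi$ is self-confirming for $\bar c$, and it is optimal by Proposition 4.1. But the optimal value of (1) is continuous in the cost, so $\bar\pi$ has regret at least $\epsilon$. This contradiction proves (6).

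By (6) and Lemma 5.2, at most $1+C_\eta\lambda/\eta$ stages have regret above $\epsilon$. ∎

### 5.2 Proof of Theorem 3.1

Propositions 4.1 and 4.2 show that (i) and (ii) are equivalent.

Under (i), Lemma 5.3 gives $R_N\le\epsilon N+2LC_\epsilon\lambda_N$ on $\mathcal G$, for all $\epsilon$ and $N$. This proves (iii).

Rule B is myopic, and it is harmless by (3) and Lemma 5.1. So (iii) implies (iv).

Finally, suppose that (i) fails. Take $p$, $b$ and $\pi$ from Proposition 4.2. Let $\pi$ be the incumbent, and choose $L$ so that $b,c\in\mathcal H(s,L)$. When $b$ is the true cost, every other plan costs strictly more than $\pi$. A harmless policy must then keep $\pi$ forever with probability at least $1-\alpha$.

Run the policy under $b$ and under $c$ with the same arrivals, noises and randomization. As long as it uses $\pi$, the two runs almost surely produce identical observations. So it also keeps $\pi$ forever under $c$ with probability at least $1-\alpha$. On that event $R_N=Nr(\pi)$ with $r(\pi)>0$. Since $\alpha<\frac12$, statement (iv) fails. ∎

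**Remark (least squares).** Under (i), plain least squares over $\mathcal H(s,L)$ also gives $R_N=o(N)$ almost surely. Its basic inequality is

$$
\sum_{i\le n}e^{n+1}_{Y^i}(X^i)^2\le2\sup_{b\in\mathcal H(s,L)}\sum_{i\le n}\varepsilon^i(b-c)_{Y^i}(X^i).
$$

The right side is $o(n)$ almost surely, by finite nets in the supremum norm and the martingale strong law. That law also gives $A^n(Q,k)-T^n(Q,k)=o(n)$. In the proof of Lemma 5.2, a pair that contributes at stage $n+1$ has $|e_k^{n+1}|\ge\eta/2$ throughout $Q$, so $A^n(Q,k)=o(n)$. Lemma 5.2 therefore holds with $o(N)$ on the right, and (6) finishes the argument.

### 5.3 Extrapolation and stability near the optimum

From now on, the hypotheses of Theorem 3.2 hold. The next two definitions use small constants $a_1,\tau>0$, which are fixed in the proof of Lemma 5.4.

Stage $n$ is *$\rho$-good* if $\pi^n(\Delta\ge\kappa\rho)\le a_1\rho^d$. Let $J(\rho)$ be the number of stages $n\le N$ that are not $\rho$-good. It is nonincreasing in $\rho$. By Markov's inequality, a stage with $r(\pi^n)\le a_1\kappa\rho^{d+1}$ is $\rho$-good. Lemma 5.3 then gives

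$$
J(\rho)\le C_\rho\lambda\qquad\text{for each fixed }\rho>0. \tag{7}
$$

A model $b$ is *$\delta$-accurate* if $|b_k(x)-c_k(x)|\le\delta+\frac14\Delta_k(x)$ whenever $x\in\mathcal X$ and $\Delta_k(x)\le\tau$. Nothing is required of $b_k$ far from the optimal cell of $k$.

The first lemma shows that good stages produce accurate models.

**Lemma 5.4.** *There are constants $C_1,C_2$ such that, if $\rho\in(0,1]$, $2J(\rho)\le n\le N$ and $n\rho^d\ge C_1\lambda$, then every $b\in\mathcal C^n$ is $\delta$-accurate with*

$$
\delta=C_2\Big(\rho^s+\sqrt{\lambda/(n\rho^d)}\Big).
$$

**Proof:** By equivalence of norms and scaling, there is $C_0=C_0(d,s,\kappa)$ such that

$$
\sup_{B(x,\rho)}\big(|P|+\rho\|\nabla P\|\big)\le C_0\sup_{B'}|P| \tag{8}
$$

for every polynomial $P$ of degree at most $\ell$ and every ball $B'\subseteq B(x,\rho)$ of radius $\kappa\rho/2$. Set

$$
\theta=d^{-1/2}\min\{\kappa/4,\ 1/(2C_0)\},\qquad a_1=\tfrac12f_{\min}(\theta/2)^d.
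$$

Write $e=b-c$, and first suppose that $\Delta_k(x)\le\kappa\rho$. Let $B$ be the ball given by Assumption 3.1. Take any dyadic cube $Q\subseteq B$ with side in $(\theta\rho/2,\theta\rho]$. On $Q$, every alternative other than $k$ has reduced cost at least $\kappa\rho$. So each $\rho$-good stage $i$ satisfies

$$
\pi^i(Q\times\{k\})\ge\mu(Q)-a_1\rho^d\ge a_1\rho^d.
$$

At least half of the first $n$ stages are $\rho$-good, whence $A^n(Q,k)\ge a_1n\rho^d/2$. For large $C_1$, this is at least $4\lambda$, and $Q\in\mathcal Q_n$. By Lemma 5.1, $Q$ contains a point where $|e_k|\le C\sqrt{\lambda/(n\rho^d)}$.

Let $P$ be the Taylor polynomial of $e_k$ at $x$ of degree $\ell$, so that $|e_k-P|\le C\rho^s$ on $B$. Let $B'$ be concentric with $B$ and have half its radius. Every point of $B'$ lies in one of the cubes just considered, and their diameters are at most $\rho/(2C_0)$. The gradient bound in (8) therefore gives

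$$
\sup_{B'}|P|\le C\sqrt{\lambda/(n\rho^d)}+C\rho^s+\tfrac12\sup_{B'}|P|.
$$

Since $e_k(x)=P(x)$, another application of (8) yields

$$
|e_k(x)|\le C_2\Big(\rho^s+\sqrt{\lambda/(n\rho^d)}\Big)=\delta. \tag{9}
$$

Now fix $\tau\le\kappa$ so small that $C_2\kappa^{-s}\tau^{s-1}\le\frac14$. This is possible because $s>1$. For later use we also require, using Lemma 2.1(i), that

$$
\mu(0<\Delta_k\le\tau\text{ for some }k)\le\tfrac12\min_kp_k. \tag{10}
$$

If $\kappa\rho<\Delta_k(x)\le\tau$, the hypotheses of the lemma also hold at the larger scale $\Delta_k(x)/\kappa\le1$. Applying (9) at that scale gives

$$
|e_k(x)|\le\delta+C_2\big(\Delta_k(x)/\kappa\big)^s\le\delta+\tfrac14\Delta_k(x).\qquad∎
$$

The second lemma shows that accurate models produce good plans, apart from assignments on which the model is badly wrong. As in Kitagawa et al. (2019), a Poincaré inequality controls the prices.

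**Lemma 5.5.** *Let $b\in\mathcal H(s,L)$ be $\delta$-accurate, and let $\pi$ be $b$-optimal. Write $r=r(\pi)$ and $v=\pi(\Delta>\tau)$.*

*i) We have $r\le C(\delta^2+v)$.*

*ii) There is a constant $\epsilon_0>0$ such that, if $\delta+\sqrt r\le\epsilon_0$, then for $\pi$-a.e. $(x,k)$,*

$$
\Delta_k(x)\le\tau\ \Longrightarrow\ \Delta_k(x)\le C(\delta+\sqrt r),
\qquad
\Delta_k(x)>\tau\ \Longrightarrow\ |b_k(x)-c_k(x)|>\tau/2.
$$

**Proof:** Let $e=b-c$. Since $\langle b,\pi\rangle\le\langle b,\pi^*\rangle$,

$$
r\le\langle e,\pi^*-\pi\rangle=\sum_k\int\big(e_{k^*(x)}(x)-e_k(x)\big)\pi_k(x)\,d\mu\le2\delta\,m(\pi)+\tfrac14r+4Lv.
$$

Part (i) follows because $m(\pi)\le C\sqrt r$.

For part (ii), let $g$ be prices for $b$ and put $D=g-g^*$. Sort the components of $D$ and split them at the largest consecutive gap $\omega$. This gives a nonempty proper set $S$ of alternatives with

$$
D_k-D_j\ge\omega\quad(k\in S,\ j\notin S),\qquad \max D-\min D\le K\omega.
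$$

We show that $\omega\le C(\delta+\sqrt r)$. We may assume that $\omega>4\delta$.

Let $F=\min_{k\in S}\Delta_k$ and $t=\min\{\tau,\omega/3\}$. Suppose that $0<F(x)\le t$. Then $j=k^*(x)$ lies outside $S$, and the index $k\in S$ attaining $F(x)$ satisfies

$$
(b_k-g_k)(x)-(b_j-g_j)(x)=\Delta_k(x)+e_k(x)-e_j(x)-(D_k-D_j)\le\tfrac54t+2\delta-\omega<0.
$$

By (2), almost every such $x$ is assigned incorrectly. Hence $m(\pi)\ge\mu(0<F\le t)$.

Consider $\psi=\min\{F/t,1\}$. It vanishes on a set of $\mu$-measure at least $\min_kp_k$. By (10), it equals one on a set of $\mu$-measure at least $\frac12\min_kp_k$. Its gradient is at most $C/t$ in norm, and vanishes almost everywhere outside $\{0<F<t\}$. If $\bar\psi$ is its Lebesgue average, the $L^1$ Poincaré inequality on $\mathcal X$ gives

$$
\frac{\min_kp_k}{2f_{\max}}\le\int_{\mathcal X}|\psi-\bar\psi|\,dx\le C\int_{\mathcal X}\|\nabla\psi\|\,dx\le\frac Ct\,m(\pi).
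$$

So $t\le C\sqrt r$. For small $\epsilon_0$ this excludes $t=\tau$, and then $\omega=3t\le C\sqrt r$, as required.

Finally, (2) implies that for $\pi$-a.e. $(x,k)$, with $j=k^*(x)$,

$$
\Delta_k(x)+e_k(x)\le e_j(x)+D_k-D_j\le C(\delta+\sqrt r).
$$

If $\Delta_k(x)\le\tau$, the left side is at least $\frac34\Delta_k(x)-\delta$, which gives the first implication. If $\Delta_k(x)>\tau$, then $e_k(x)<-\tau/2$ once $C\epsilon_0\le\tau/2$. ∎

### 5.4 Proof of Theorem 3.2 and Corollary 3.1

We work on $\mathcal G$ and write $v_n=\pi^n(\Delta>\tau)$.

*Step 1: assignments with large reduced cost are rare.* Choose a constant $\rho\le1$ with $C_2\rho^s\le\epsilon_0/4$. By (7) and Lemma 5.4, $\hat c^n$ is $\epsilon_0/2$-accurate after the first $C\lambda$ stages. By Lemma 5.3, $\sqrt{r(\pi^n)}\le\epsilon_0/2$ in all but $C\lambda$ stages. Whenever both statements hold, Lemma 5.5(ii) gives $v_n\le\pi^n(|e^n|>\tau/2)$. Lemma 5.2 now yields

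$$
\sum_{n\le N}v_n\le C\lambda. \tag{11}
$$

*Step 2: halving the scale.* Let $\rho\in(0,1]$, and let $a_2$ be a small constant. Suppose that

$$
\hat c^n\text{ is $a_2\rho$-accurate}\qquad\text{and}\qquad v_n\le a_2^2\rho^{d+1}. \tag{12}
$$

By Lemma 5.5(i), $\sqrt{r(\pi^n)}\le Ca_2\rho$. If $a_2$ is small enough, Lemma 5.5(ii) shows that almost every assignment with $\Delta\le\tau$ has $\Delta<\kappa\rho/2$. Decreasing $a_2$ if necessary, we get

$$
\pi^n(\Delta\ge\kappa\rho/2)\le v_n\le a_1(\rho/2)^d.
$$

Thus (12) implies that stage $n$ is $\rho/2$-good.

Choose $\rho_0\le1$ with $C_2\rho_0^{s-1}\le a_2/2$, and let $\rho\le\rho_0$. By Lemma 5.4, the first condition in (12) holds once $n-1\ge2J(\rho)+C\lambda\rho^{-d-2}$. By (11), the second fails in at most $C\lambda\rho^{-d-1}$ stages. Therefore

$$
J(\rho/2)\le2J(\rho)+C\lambda\rho^{-d-2}.
$$

The function $H(\rho)=\rho^{d+2}J(\rho)$ then satisfies $H(\rho/2)\le2^{-d-1}H(\rho)+C\lambda$. Also $H(\rho_0)\le C\lambda$ by (7). So $H(2^{-i}\rho_0)\le C\lambda$ for all $i$. Since $J$ is monotone,

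$$
J(\rho)\le C\lambda\rho^{-d-2}\qquad\text{for all }\rho\in(0,1]. \tag{13}
$$

*Step 3: choosing the scale.* Let $\rho_n=(\lambda/n)^{1/(2s+d)}$. For $n\ge\lambda$, (13) gives $J(\rho_n)\le Cn\rho_n^{2s-2}$. Also $n\rho_n^d=\lambda\rho_n^{-2s}$. Because $s>1$, the hypotheses of Lemma 5.4 hold at scale $\rho_n$ whenever $C\lambda\le n<N$. For these $n$, the model $\hat c^{n+1}$ is $2C_2\rho_n^s$-accurate. Lemma 5.5(i) and (11) give

$$
R_N\le C\lambda+C\sum_{n<N}\big(\rho_n^{2s}+v_{n+1}\big)\le C\lambda+CN(\lambda/N)^{\frac{2s}{2s+d}}.
$$

If $N\ge\lambda$, the first term is absorbed by the second. If $N<\lambda$, the bound in (4) follows from $R_N\le2LN$. Lastly, Lemma 2.1(iii) and the Cauchy–Schwarz inequality give $M_N\le C\sqrt{NR_N}$. The event $\mathcal G$ does not depend on $N$, so Theorem 3.2 is proved. ∎

We turn to Corollary 3.1. Rule A is myopic for $\alpha=1/N$, and the complement of $\mathcal G$ then contributes a constant to each expectation. This proves (i).

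On $\mathcal G$, inequality (3) makes $r(\pi^n)$ nonincreasing under Rule B. Hence $r(\pi^n)\le R_n/n$, which proves (ii).

On $\mathcal G$, Rule C always selects $s'\ge s$, because $c$ is unrejected. Since $\mathcal H(s',L)\subseteq\mathcal H(s,dL)$, its models are unrejected members of the latter ball. The proof of Theorem 3.2 uses myopia only on $\mathcal G$, so it applies with $dL$ in place of $L$. This proves (iii). ∎

## 6 Illustrations

### 6.1 Connected and disconnected instances

Connectedness is strictly weaker than Loeper's condition. Suppose that the map $G=(c_2-c_1,\dots,c_K-c_1)$ is a submersion on $\mathcal X$ with convex image and connected fibers. Each cell is then the preimage of a convex subset of the image. It is connected because $G$ is an open map with connected fibers.

This applies to linear costs with affinely independent slopes on a spherical shell, when $K\le d-1$. A shell is not homeomorphic to a convex set, so Loeper's condition fails. The example is a thickened version of the synthetic instances of Zhu and Ryzhov (2023), which use a sphere with $d=10$ and $K=5$.

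For a disconnected instance, take a U-shaped planar region with $c_1=x_2$ and $c_2=0$. A horizontal line cuts off the two tips, so one cell has two pieces. Alternative 2 can occupy one tip and never be tried in the other. Cells can also be disconnected on convex domains, for powers of the distance other than the square (Huesmann, 2009).

### 6.2 The role of the assumptions

*Targets.* Without the target constraints, sending everyone to alternative 1 is always self-confirming. It suffices to add a large constant to all other costs.

*Differentiability.* If Lipschitz models are allowed, the *worst* plan is self-confirming for every twisted cost. By duality for $-c$, that plan assigns $x$ to a maximizer of $z_k=c_k-g_k$, for some $g$. Put

$$
b_k=c_k+2\big(\max_jz_j-z_k\big). \tag{14}
$$

This model agrees with $c$ on the worst plan, and has that plan as its unique optimum. So Theorem 3.1 does not extend to Lipschitz balls.

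*Twist.* Let $X$ be uniform on $(0,1)$, with $c_1=(x-\frac12)^3$, $c_2=0$ and equal targets. All cells are intervals. Yet the model (14) is of class $C^2$, so the worst plan is self-confirming. The twist condition fails at a single point.

## 7 Conclusion

For smooth twisted costs and a known source density, the need to explore in semidiscrete optimal transport is decided by whether the Laguerre cells are connected. When they are, and the optimal cells are nondegenerate, acting on any model that fits the data achieves the nonparametric rate (4). With high probability, this can be done without ever increasing the expected cost. When they are not, some suboptimal plans cannot be left safely.

Several questions remain. Lemma 5.3 gives no explicit bound on the length of the initial phase, and its dependence on $K$ and $d$ is of practical interest. We have not addressed the computational cost of fitting the models. Finally, our policies use the density $f$. One would like to replace the exact transport step by stochastic approximation, as Zhu and Ryzhov (2023) do for parametric costs and Genans et al. (2025) do for known costs.

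## 8 Appendix: proofs

### 8.1 Proof of Lemma 2.1

i) Gradients of functions in $\mathcal H(s,L)$ share a modulus of continuity. So $[0,1]^d$ can be divided into at most $C$ cubes with the following property. On each cube that meets $\mathcal X$, some partial derivative of $c_j-c_k$ has constant sign and absolute value at least $\kappa/(2\sqrt d)$. Integrating first in that coordinate gives the bound. Ties are therefore null, and (2) determines $\pi^*$.

ii) The continuous function $u-\min_k(c_k-g_k^*)$ equals $g_k^*-g_k$ almost everywhere on the optimal cell of $k$. It thus takes finitely many values on the connected set $\mathcal X$, and is constant. Every cell has positive measure, so both claims follow.

iii) By (i) and Markov's inequality, $m(\pi)\le Ct+r(\pi)/t$ for all $t>0$. Optimize over $t$. ∎

### 8.2 Proof of Proposition 3.1

Fix $k$. Let $F_j=(c_j-g_j^*)-(c_k-g_k^*)$ and $w=\min_{j\ne k}F_j$. Then $\Delta_k=\max\{-w,0\}$, and $\Delta_j\ge w$ for $j\ne k$.

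It suffices to find $a\in(0,1]$ with the following property: for every $x\in\mathcal X$ with $\Delta_k(x)\le a$ and every $t\in(0,a]$, there is an $x'$ with

$$
\|x'-x\|\le t,\qquad B(x',at)\subseteq\mathcal X,\qquad w(x')\ge at-\Delta_k(x). \tag{15}
$$

Indeed, take $t=a\rho/2$. Since $w$ is Lipschitz, the ball $B(x',\kappa\rho)$ then satisfies Assumption 3.1 for small enough $\kappa$.

i) In the chart $\Phi_k$, every cell of $k$ is an intersection of convex sets, so it is connected.

Now regard $F_j$ and $w$ as functions on $D_k$. Because $p_k>0$, there is a closed ball $\overline B(y_0,\eta)$ in the interior of $D_k$ on which $w\ge\eta$. Suppose that $F_j(y)\le\eta$ at an interior point $y$. Quasiconcavity gives $\nabla F_j(y)^\top(y'-y)\ge0$ for all $y'$ in that ball. By the twist condition,

$$
\nabla F_j(y)^\top(y_0-y)\ge\eta\|\nabla F_j(y)\|\ge\eta'
$$

for a constant $\eta'>0$.

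For any interior $y$, let $y_t=y+t(y_0-y)$ with $0<t<1$. The last display shows that $t\mapsto F_j(y_t)$ has derivative at least $\eta'$ whenever its value is at most $\eta$. Hence $w(y_t)\ge\min\{\eta,\ w(y)+\eta't\}$. By convexity, $B(y_t,\eta t)$ lies in the interior of $D_k$. Since $\Phi_k$ is bi-Lipschitz on $D_k$, rescaling $t$ gives (15).

ii) Apply Sard's theorem to each map $(c_j-c_k)_{j\in S}$, with $S$ nonempty and $k\notin S$, and to its restriction to $\partial\mathcal X$. For almost every $g$ with $g_1=0$, each vector $(g_j-g_k)_{j\in S}$ is a regular value of both maps. By Lemma 2.1(i), the map $g\mapsto(\mu(O_k(g)))_k$ is Lipschitz from $\mathbb R^{K-1}$ to the simplex. So the exceptional prices account for a null set of targets.

Take any other $p$, and any $x_0\in\overline{\mathcal X}$ with $\Delta_k(x_0)=0$. Consider the gradients $\nabla F_j(x_0)$ for those $j\ne k$ with $F_j(x_0)=0$, together with the inward normal if $x_0\in\partial\mathcal X$. These vectors are linearly independent, so some unit vector $\xi$ has positive inner product with all of them. The remaining $F_j$ are bounded away from zero near $x_0$.

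Thus $x'=x+t\xi$ satisfies (15) for all $x\in\mathcal X$ near $x_0$, with a constant depending on $x_0$. Finitely many such neighborhoods cover the compact set $\overline{\mathcal X}\cap\{\Delta_k=0\}$, and $\Delta_k$ is bounded away from zero outside them. This gives a single $a$. ∎

### 8.3 Proof of Theorem 3.3

We use Assouad's method, as Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010) do in related problems. Here the perturbations must also preserve the targets and the connectedness of the cells.

*Construction.* Let $1/h=\lceil N^{1/(2s+d)}\rceil$, with $N$ so large that $h<\min\{p_1,p_2\}$. Write $x=(x_1,\tilde x)$, and tile $[0,1]^{d-1}$ by the $h^{1-d}$ cubes $Q_i=\tilde x_i+[0,h]^{d-1}$.

Choose smooth functions $\psi$ and $\zeta$, both bounded by one in absolute value. The function $\psi$ is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. The function $\zeta$ is nonzero, is supported in $(0,1)^{d-1}$, and has integral zero. Let $\zeta_i(\tilde x)=\zeta((\tilde x-\tilde x_i)/h)$. For signs $\omega_i\in\{-1,1\}$, define

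$$
\phi_\omega(x)=x_1+\eta h^s\,\psi\Big(\frac{x_1-p_1}{h}\Big)\sum_i\omega_i\zeta_i(\tilde x),
\qquad c_k^\omega=-\frac{Lk}{2K}\,\phi_\omega.
$$

Derivatives of $\phi_\omega-x_1$ of order $q\le\ell+1$ are $O(\eta h^{s-q})$. For a small constant $\eta\le\frac12$, all of its Hölder bounds are therefore at most $\frac12$. So $c^\omega\in\mathcal H(s,L)$, and the twist constant is at least $L/(4K)$.

The map $x\mapsto(\phi_\omega(x),\tilde x)$ is a diffeomorphism of the cube onto itself, with uniformly bounded Lipschitz constants in both directions. In the new coordinates the costs are linear, so the cells are connected.

Since $\eta h^s\le h/2$, we have

$$
\{\phi_\omega<p_1\}=\Big\{x_1<p_1-\eta h^s\sum_i\omega_i\zeta_i(\tilde x)\Big\},
$$

and this set has volume $p_1$. Let $q_k=p_1+\dots+p_k$ and $q_0=0$. The sets $\{q_{k-1}<\phi_\omega<q_k\}$ are Laguerre cells for a common price vector and have volumes $p_k$. They therefore form the optimal plan.

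In the new coordinates, the reduced costs do not depend on $\omega$ or $h$. Proposition 3.1(i) and the uniform bi-Lipschitz bounds show that Assumption 3.1 holds with one $\kappa$ for the whole family.

*Testing.* Let $\omega$ and $\omega'$ differ only in coordinate $i$. Their costs differ by at most $L\eta h^s$, on a set of volume at most $2h^d$. By the chain rule, the Kullback–Leibler divergence between the laws of the first $N$ stages is at most

$$
N\cdot2h^d\cdot\frac{(L\eta h^s)^2}{2\sigma^2}\le\frac{L^2\eta^2}{\sigma^2}.
$$

For small $\eta$, Pinsker's inequality bounds their total variation distance by $\frac12$.

The two optimal plans disagree on

$$
G_i=\{x:\ \tilde x\in Q_i,\ |x_1-p_1|<\eta h^s|\zeta_i(\tilde x)|\},
\qquad \mu(G_i)=2\eta h^{s+d-1}\int|\zeta|.
$$

For any plan, the probabilities of an incorrect selection within $G_i$ under $\omega$ and under $\omega'$ sum to at least $\mu(G_i)$. At each stage $n\le N$, their expectations under the respective laws therefore sum to at least $\mu(G_i)/2$.

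Average over $\omega$, and sum over the stages and the disjoint sets $G_i$. Some $\omega$ must satisfy

$$
\mathbb EM_N\ge\tfrac12\eta Nh^s\int|\zeta|\ge aN^{\frac{s+d}{2s+d}}.
$$

Finally, Lemma 2.1(iii) gives $\mathbb EM_N\le C\sqrt{N\,\mathbb ER_N}$, uniformly over the family. The regret bound follows for the same $\omega$, after decreasing $a$. ∎
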